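# A Short Proof of R-Superlinear Convergence for Stochastic Adaptive BFGS with Rapidly Growing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Gao, and Goldfarb (2017) proved that their stochastic adaptive BFGS method converges R-superlinearly with probability 1 when the sample sizes grow faster than every geometric sequence. In their setting the sampled objectives are self-concordant, the Hessians are uniformly positive definite and bounded, and the iterates stay in a compact set on which values and gradients are bounded. We give a short, self-contained proof of this theorem. It needs no preliminary linear rate, no uniform bound on the BFGS matrices, no Dennis–Moré condition, and no exponential concentration inequality. The argument also shows that a second moment condition at one point can replace the compactness assumption.

## Introduction

The main theorem of Zhou, Gao, and Goldfarb (2017), numbered C.1 in their supplement, concerns the stochastic adaptive BFGS method (SA-BFGS). Under the assumptions of Section A, and with super-geometric sample sizes, the method converges R-superlinearly almost surely. Their proof, the only one we know of, has two stages. The first follows Powell (1976) to obtain a linear rate, which makes the errors $\|x_k-x^*\|$ summable. The second uses this summability in a perturbation analysis of the BFGS matrices and their inverses, and appeals to Griewank and Toint (1982) for the Dennis–Moré condition.

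For deterministic BFGS, the potential function of Byrd and Nocedal (1989) shortens both stages. However, their analysis still proves a linear rate first and uses it to sum the Hessian errors. So do the explicit analyses of Jin, Jiang, and Mokhtari (2024) for exact line searches and of Yu, Gao, and Luo (2025) for adaptive steps.

We dispense with the linear rate. Mere convergence of the iterates implies, through the potential, that the factors by which the steps reduce the sampled gradients tend to zero *on average*. One application of the arithmetic mean–geometric mean (AM–GM) inequality then gives the theorem, sampling errors included. Beyond elementary analysis and probability, we quote only two textbook facts: the trilinear form of the self-concordance inequality, and the basic algebra of the BFGS update.

## A. The Sampling Framework

The setting is that of Zhou et al. (2017). We seek the minimizer $x^*\in\mathbb R^n$ of

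$$F(x)=\mathbb E_\xi f(x,\xi).$$

Step $k$ works with the empirical objective $F_k(x)=\frac1{m_k}\sum_{i=1}^{m_k}f(x,\xi_{k,i})$, formed from a prescribed number $m_k$ of i.i.d. copies of $\xi$. Independence between different steps is not needed.

**Assumptions:**

1. For some constants $L\ge\ell>0$, we have $\ell I\preceq\nabla_x^2f(x,\xi)\preceq LI$ for all $x$ and $\xi$.

2. Every realization of $F_k$ is standard self-concordant. That is, $F_k\in C^3$, and for all $x,h$,
$$|\nabla^3F_k(x)[h,h,h]|\le2\,\big(h^T\nabla^2F_k(x)h\big)^{3/2}.$$

3. A fixed compact set $\mathcal D$ contains $x^*$ and all the iterates, and $|f(x,\xi)|$ and $\|\nabla_x f(x,\xi)\|$ are bounded uniformly over $x\in\mathcal D$ and $\xi$.

Assumption 2 implies $|\nabla^3F_k(x)[h_1,h_2,h_3]|\le2\prod_i(h_i^T\nabla^2F_k(x)h_i)^{1/2}$ (Nesterov, 2004, Lemma 4.1.2). Hence $\nabla^2F_k$ is Lipschitz with constant $M=2L^{3/2}$, as noted by Gao and Goldfarb (2019). By dominated convergence, we may differentiate $F=\mathbb EF_k$ twice under the expectation. Thus $\ell I\preceq\nabla^2F\preceq LI$, and $\nabla^2F$ is also $M$-Lipschitz. The fourth assumption of Zhou et al., a Lipschitz Hessian, therefore holds automatically.

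A sequence $a_k\ge0$ converges to 0 *R-superlinearly* if $a_k^{1/k}\to0$. Equivalently, $a_k=O(\lambda^k)$ for every $\lambda\in(0,1)$. It is also equivalent that $a_k\le b_k$ for some positive sequence with $b_{k+1}/b_k\to0$; one can take $b_k=(1/k+\sup_{j\ge k}a_j^{1/j})^k$.

Collect the entries of $F_k$, $\nabla F_k$ and $\nabla^2F_k$ in one vector $J_k(x)$, and define $J(x)$ likewise from $F$. The sampling error at step $k$ is

$$\varepsilon_k=\sup_{x\in\mathcal D}\|J_k(x)-J(x)\|.$$

Probability enters the proof only through the following standard covering argument.

**Lemma A.1.** *If $m_k^{-1}\to0$ R-superlinearly, then with probability 1, $\varepsilon_k\to0$ R-superlinearly.*

*Proof.* For $x\in\mathcal D$, the vector $J_k(x)$ is an average of $m_k$ uniformly bounded i.i.d. vectors with mean $J(x)$. Hence $\mathbb E\|J_k(x)-J(x)\|^2\le C/m_k$ for a constant $C$. Also, $J_k-J$ is Lipschitz on $\mathcal D$, with a constant independent of $k$ and of the sample.

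Fix $\lambda\in(0,1)$, and choose a $\lambda^k$-net in $\mathcal D$ with $O(\lambda^{-nk})$ points. By Chebyshev's inequality and a union bound,

$$\mathbb P\big(\|J_k-J\|>\lambda^k\text{ at some point of the net}\big)=O\big(\lambda^{-(n+2)k}/m_k\big).$$

The right side is summable. The Borel–Cantelli lemma and the Lipschitz bound give $\varepsilon_k=O(\lambda^k)$ almost surely. Now intersect these events over $\lambda=\frac12,\frac13,\dots$ ∎

## B. The Adaptive Step Size

Write $g_k=\nabla F_k(x_k)$. The *adaptive step* along a direction $d$ with $g_k^Td<0$ is

$$s=td,\qquad t=\frac{\rho}{(\rho+\delta)\delta},\qquad\rho=-g_k^Td,\qquad\delta=\sqrt{d^T\nabla^2F_k(x_k)d}.$$

It changes the sampled gradient by

$$y=\nabla F_k(x_k+s)-g_k=\bar Gs,\qquad\bar G=\int_0^1\nabla^2F_k(x_k+\tau s)\,d\tau.$$

Since $\ell I\preceq\bar G\preceq LI$, we have

$$\ell\|s\|^2\le y^Ts\le L\|s\|^2,\qquad\|y\|^2\le\|\bar G\|\,y^Ts.\tag{1}$$

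**SA-BFGS** starts from a point $x_0$, a symmetric positive definite matrix $B_0$, and a Wolfe parameter $\beta\in(0,1)$. At step $k$ it computes the adaptive step $s$ along $-B_k^{-1}g_k$ and tests the Wolfe condition $\nabla F_k(x_k+s)^Ts\ge\beta g_k^Ts$, that is,

$$y^Ts\ge(1-\beta)\,|g_k^Ts|.\tag{2}$$

- If (2) holds, it takes a *BFGS step*: $x_{k+1}=x_k+s$, and
$$B_{k+1}=B_k-\frac{B_kss^TB_k}{s^TB_ks}+\frac{yy^T}{y^Ts}.$$
This matrix is positive definite because $y^Ts>0$.
- Otherwise it takes a *gradient step*, namely the adaptive step along $-g_k$, and sets $B_{k+1}=B_k$.

We write $s_k,y_k,\bar G_k$ for the quantities belonging to the step actually taken. If $g_k=0$, the step is *idle*: $s_k=y_k=0$ and $B_{k+1}=B_k$.

We need only one property of the adaptive step: it never passes the minimizer along its line, and it is nearly exact when it is short. This is known (Gao & Goldfarb, 2019, Lemma 3.2 and Theorem 6.3; Yu et al., 2025, Lemma 4), and we include the proof.

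**Lemma B.1.** *Every adaptive step satisfies*

$$\big(1-2\sqrt L\,\|s\|\big)\,|g_k^Ts|\;\le\;y^Ts\;\le\;|g_k^Ts|.$$

*In particular, $\|s\|\le\|g_k\|/\ell$.*

*Proof.* Put $r=t\delta=\rho/(\rho+\delta)\in(0,1)$. Then $r\le\sqrt L\|s\|$ and $|g_k^Ts|=t\rho=r^2/(1-r)$.

The function $h(\tau)=s^T\nabla^2F_k(x_k+\tau s)s$ has $h(0)=r^2$, and Assumption 2 gives $|(h^{-1/2})'|\le1$. Therefore $r^2/(1+r\tau)^2\le h(\tau)\le r^2/(1-r\tau)^2$ on $[0,1]$. Integrating,

$$\frac{r^2}{1+r}\le y^Ts\le\frac{r^2}{1-r}.$$

The first claim follows because $(1-r)/(1+r)\ge1-2r$. For the second, use $\ell\|s\|^2\le y^Ts\le\|g_k\|\|s\|$. ∎

This is already enough to rule out gradient steps from some point on.

**Lemma B.2.** *On any path with $\sum_k\varepsilon_k<\infty$, the values $F(x_k)$ converge, $s_k\to0$, and only finitely many gradient steps occur.*

*Proof.* Lemma B.1 gives $\nabla F_k(x_{k+1})^Ts_k=(g_k+y_k)^Ts_k\le0$. By strong convexity, $F_k(x_k)\ge F_k(x_{k+1})+\frac\ell2\|s_k\|^2$, and so

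$$F(x_{k+1})\le F(x_k)-\tfrac\ell2\|s_k\|^2+2\varepsilon_k.$$

Thus $F(x_k)+2\sum_{j\ge k}\varepsilon_j$ decreases by at least $\frac\ell2\|s_k\|^2$ at step $k$. It is bounded below by $F(x^*)$, which proves the first two claims.

On a gradient step $|g_k^Ts_k|=\|g_k\|\|s_k\|$, so Lemma B.1 and (1) give

$$\big(1-2\sqrt L\|s_k\|\big)\|g_k\|\le L\|s_k\|.$$

If there were infinitely many such steps, then $g_k\to0$ along them. The rejected trial steps $s$ would also tend to 0, since $\|s\|\le\|g_k\|/\ell$. But by Lemma B.1, a trial step with $2\sqrt L\|s\|\le\beta$ satisfies (2) and is accepted. ∎

## C. Convergence of SA-BFGS

**Theorem C.1** (Zhou et al., 2017)**.** *Let Assumptions 1–3 hold, and let $m_k^{-1}\to0$ R-superlinearly. Then, for any $B_0\succ0$ and $\beta\in(0,1)$, the iterates of SA-BFGS converge R-superlinearly to $x^*$ with probability 1:*

$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0.$$

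Our tool is the potential of Byrd and Nocedal (1989),

$$\psi(B)=\operatorname{Tr}B-\log\det B,$$

which is positive for $B\succ0$. Lemma C.2 is their inequality, in the angle-free form also used by Ding et al. (2026). Lemma C.3 adapts the classical global convergence argument (Powell, 1976; Nocedal & Wright, 2006, §6.4). The closest precedent for the remainder is Griewank (1991), who used $\psi$ to obtain R-superlinear convergence of deterministic BFGS without a Lipschitz Hessian. Combining $\psi$ with AM–GM to obtain a rate is also familiar, for example from Jin et al. (2024). Our contribution is to arrange these ideas so that they absorb the sampling errors without any intermediate rate.

By Lemma A.1, we may fix a path on which $\varepsilon_k\to0$ R-superlinearly. All limits below are taken on this path. By Lemma B.2, there is an index $K$ from which every step is a BFGS step or is idle. We consider only $k\ge K$.

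Now that gradient steps have ceased, we may assume $\nabla^2F(x^*)=I$. Indeed, let $P=\nabla^2F(x^*)^{1/2}$. The change of variables $x\mapsto Px$ sends $(s,g,y,B)$ to $(Ps,P^{-1}g,P^{-1}y,P^{-1}BP^{-1})$. It preserves self-concordance, adaptive steps, and the BFGS direction and update. It alters the constants $\ell,L,M$, and changes $\varepsilon_k$ by at most a constant factor.

Since $s_k\to0$, Lemma B.1 gives

$$-g_k^Ts_k=(1+o(1))\,y_k^Ts_k.\tag{3}$$

**Lemma C.2.** *On BFGS steps, let $w_k=y_k^Ts_k/\|g_k\|^2$. Then*

$$\psi(B_{k+1})-\psi(B_k)\le\|\bar G_k\|-1+\log w_k+o(1).$$

*Proof.* Drop the index $k$, and put $z=\|Bs\|^2/s^TBs$. The trace and determinant of the updated matrix $B_+$ are (Nocedal & Wright, 2006, §6.4)

$$\operatorname{Tr}B_+=\operatorname{Tr}B-z+\frac{\|y\|^2}{y^Ts},\qquad\det B_+=\frac{y^Ts}{s^TBs}\det B.$$

Using (1) and $z\ge1+\log z$, we obtain

$$\psi(B_+)-\psi(B)\le\|\bar G\|-1+\log\frac{(s^TBs)^2}{\|Bs\|^2\,y^Ts}.$$

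Because $Bs$ is a multiple of $g$, the last fraction equals $(g^Ts)^2/(\|g\|^2\,y^Ts)$. By (3), this is $(1+o(1))w$. ∎

We apply this inequality twice. The first application gives convergence, with no rate.

**Lemma C.3.** *We have $x_k\to x^*$ and $\bar G_k\to I$.*

*Proof.* Suppose $\liminf\|g_k\|>0$. Then eventually no step is idle, and $w_k\le L\|s_k\|^2/\|g_k\|^2\to0$. Since $\|\bar G_k\|\le L$, Lemma C.2 forces $\psi(B_k)\to-\infty$, contradicting $\psi>0$. Hence $\liminf\|g_k\|=0$.

By strong convexity,

$$\ell\|x_k-x^*\|\le\|\nabla F(x_k)\|\le\|g_k\|+\varepsilon_k,\tag{4}$$

so a subsequence of the iterates tends to $x^*$. The limit of $F(x_k)$, which exists by Lemma B.2, is therefore $F(x^*)$. Strong convexity now gives $x_k\to x^*$. Finally,

$$\|\bar G_k-I\|\le M\|s_k\|+\varepsilon_k+M\|x_k-x^*\|\to0.\qquad∎$$

The second application controls the factor by which a step reduces the gradient of its own empirical objective. Define $q_k=\|g_k+y_k\|/\|g_k\|$, with $q_k=0$ on idle steps.

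**Lemma C.4.** *We have $\frac1k\sum_{j=K}^{k-1}q_j\to0$.*

*Proof.* Consider a BFGS step. Both $\|s_k\|$ and $\|y_k\|$ are $O(\|g_k\|)$ by Lemma B.1, and $\|y_k-s_k\|=o(\|g_k\|)$ by Lemma C.3. Using these estimates and then (3),

$$\begin{aligned}\|g_k+y_k\|^2&=\|g_k\|^2+(2g_k+y_k)^Ts_k+o(\|g_k\|^2)\\&=\|g_k\|^2-y_k^Ts_k+o(\|g_k\|^2).\end{aligned}$$

Hence $\log w_k\le w_k-1=-q_k^2+o(1)$. Since $\|\bar G_k\|\to1$, Lemma C.2 becomes

$$q_k^2\le\psi(B_k)-\psi(B_{k+1})+o(1).$$

This holds trivially on idle steps. Summing, we get $\sum_{j=K}^{k-1}q_j^2\le\psi(B_K)+o(k)$, and the Cauchy–Schwarz inequality gives the claim. ∎

*Proof of Theorem C.1.* The vectors $g_k+y_k=\nabla F_k(x_{k+1})$ and $g_{k+1}=\nabla F_{k+1}(x_{k+1})$ lie within $\varepsilon_k$ and $\varepsilon_{k+1}$, respectively, of $\nabla F(x_{k+1})$. Therefore

$$\|g_{k+1}\|\le q_k\|g_k\|+\varepsilon_k+\varepsilon_{k+1}.$$

Fix $\lambda\in(0,1)$, and choose $N\ge K$ such that $\varepsilon_k+\varepsilon_{k+1}\le\lambda^{k+1}$ for all $k\ge N$. For these $k$, the numbers $u_k=\|g_k\|+\lambda^k$ satisfy

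$$u_{k+1}\le q_k\|g_k\|+2\lambda^{k+1}\le(q_k+2\lambda)\,u_k.$$

By AM–GM and Lemma C.4,

$$u_k\le u_N\Big(2\lambda+\frac1{k-N}\sum_{j=N}^{k-1}q_j\Big)^{k-N}=u_N\,\big(2\lambda+o(1)\big)^{k-N}.$$

Thus $\limsup\|g_k\|^{1/k}\le2\lambda$. As $\lambda$ was arbitrary, $\|g_k\|\to0$ R-superlinearly. By (4), so does $\|x_k-x^*\|$. ∎

## D. Removing the Compactness Assumption

The proof of Theorem C.1 is complete. It used Assumption 3 only in Section A, and this leads to an extension.

**Corollary D.1.** *Theorem C.1 holds for every $x_0\in\mathbb R^n$ if Assumption 3 is replaced by*

$$\mathbb E\big[f(0,\xi)^2+\|\nabla_xf(0,\xi)\|^2\big]<\infty.$$

*Proof.* This condition and Assumption 1 still justify differentiation under the expectation. Sections B and C use $\varepsilon_k$ only at the points $x_k$ and $x_{k+1}$. It therefore suffices to prove Lemma A.1 with $\varepsilon_k$ redefined as the maximum of $\|J_k-J\|$ over these two points.

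By Chebyshev's inequality and the Borel–Cantelli lemma, the sequence $\nabla F_k(0)$ is almost surely bounded. Lemma B.1 gives

$$\|x_{k+1}\|\le(1+L/\ell)\|x_k\|+\|\nabla F_k(0)\|/\ell.$$

Hence, for any integer $R>1+L/\ell$, both $x_k$ and $x_{k+1}$ eventually lie in the ball $\mathcal D_k=\{x:\|x\|\le R^k\}$.

On $\mathcal D_k$, Taylor's theorem gives $\mathbb E\|J_k(x)-J(x)\|^2=O(R^{4k}/m_k)$. Almost surely, the Lipschitz constant of $J_k-J$ on $\mathcal D_k$ is $O(R^k)$. Take an $R^{-2k}$-net in $\mathcal D_k$ with $O(R^{3nk})$ points. The probability that $\|J_k-J\|>R^{-k}$ somewhere on the net is $O(R^{(3n+6)k}/m_k)$, which is summable. Thus $\varepsilon_k=O(R^{-k})$ almost surely, simultaneously for all such $R$. ∎
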